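# Error Rates and Perfect Classification for Functional Bayes Classifiers with Elliptical Copulas

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when, and how fast, the error of a copula-based functional Bayes classifier tends to zero as the number $J$ of projection scores grows. Each group may have any elliptical copula and arbitrary marginal densities. When the copula correlation matrices have eigenvalues bounded away from zero and infinity, we find the logarithm of the error up to factors that do not depend on $J$, the marginals, or the copula generators. This yields a necessary and sufficient condition for perfect classification, in place of the sufficient conditions that Huang and Ruppert gave for Gaussian copulas. For principal component and partial least squares scores with bounded kurtosis, we remove the eigenvalue bounds whenever the copulas are Gaussian or the marginals are symmetric. Under $t$-copulas the equivalence–singularity dichotomy fails, and groups that differ only in their tail index are separated with an error exponent of order $J^{1/3}$.

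## 1. Introduction

A classifier of curves can draw on infinitely many scores, so its error may vanish in the limit. Delaigle and Hall (2012) established this phenomenon of perfect classification for a centroid classifier. Berrendero, Cuevas and Torrecilla (2018) explained it by the mutual singularity of the group distributions, which for Gaussian processes is decided by the theorem of Feldman (1958) and Hájek (1958). Torrecilla et al. (2020) and Vidal (2026) studied the Gaussian case further, and Wakayama and Imaizumi (2024) obtained rates in the sample size under the Delaigle–Hall condition. Dai, Müller and Yao (2017) gave sufficient conditions for non-Gaussian scores that are independent within groups, a setting governed by the theorem of Kakutani (1948).

Independence is unrealistic when the groups have different eigenfunctions. Huang and Ruppert (2023) therefore projected both groups on a pooled principal component (PC) or partial least squares (PLS) basis, and modeled the scores by a Gaussian or $t$-copula. Their Theorem 3 gives four sufficient conditions for perfect classification under Gaussian copulas. These conditions are not necessary, provide no rate, and do not cover the $t$-copula classifier, which had the lowest error in their multiple sclerosis study.

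Existing results on elliptical laws do not fill this gap. Huang and Cambanis (1979) solved the discrimination problem for scale mixtures of Gaussian processes, and we borrow from that theory the idea of reading the latent scale from a single path. Ievlev and Shashkov (2025) bounded distances between centered elliptical distributions. In a copula model, however, every score undergoes its own nonlinear transformation, which differs between the groups. Zhao and Wegkamp (2014) studied classification with nonparametric marginals, but for Gaussian copulas.

This paper makes three contributions. First, we find the order of the error exponent for all elliptical copulas, uniformly in $J$, and reduce it to a minimization over two variables for $t$-copulas. Second, we characterize perfect classification in the same generality. The answer involves a critical scale above which curves are classified without error. Third, we show that on a pooled basis the characterization needs no eigenvalue bounds, for Gaussian copulas or symmetric marginals. The correlations then matter only through their square summability in either one of the groups.

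Section 2 sets up the model, and Section 3 shows by examples how $t$-copulas differ from Gaussian copulas. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Model Setup & Bayes Classifiers with Elliptical Copulas

### 2.1 Methodology

Let $X$ be a random function in $\mathcal L^2(\mathcal T)$ with label $Y\in\{0,1\}$, and let $\pi_k=P(Y=k)>0$. The scores are $X_j=\langle X,\psi_j\rangle$, $j\ge1$, for fixed functions $\psi_j$. Write $P_k$ for the law of the score sequence in group $k$, and $p_k$ for the density of its first $J$ terms. With $Q_J^*=\pi_1p_1/(\pi_0p_0)$, the Bayes classifier $\mathbb 1\{\log Q_J^*(X)>0\}$ has error
$$\mathrm{err}_J=\int\min(\pi_0p_0,\pi_1p_1).$$
Classification is *perfect* if $\mathrm{err}_J\to0$. By martingale convergence, this is equivalent to $P_0\perp P_1$.

For densities $p$ and $q$, let $\rho(p,q)=\int\sqrt{pq}$ be the affinity and $B(p,q)=-\log\rho(p,q)\in[0,\infty]$ the Bhattacharyya distance. We use the standard bounds
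$$\pi_0\pi_1\,\rho(p_0,p_1)^2\le \mathrm{err}_J\le\rho(p_0,p_1).\tag{2.1}$$
The positive constants $c$ and $C$ may change from line to line but never depend on $J$. We write $x\asymp y$ for $cy\le x\le Cy$, and $\Phi$ and $\varphi$ for the standard normal distribution function (CDF) and density.

### 2.2 Choice of Copula

**Assumption 1.** In group $k$, the score $X_j$ has a density $f_{jk}$ with CDF $F_{jk}$, and
$$X_j=G_{jk}(S_kZ_{jk}),\qquad G_{jk}=F_{jk}^{-1}\circ\Psi_k .$$
Here $(Z_{jk})_{j\ge1}$ is a centered Gaussian sequence with unit variances and correlations $\Omega_k^{jl}$, and the leading $J\times J$ blocks $\Omega_{k,J}$ are nonsingular. The scale $S_k>0$ is independent of this sequence, and $\Psi_k$ is the CDF of $S_kZ_{1k}$.

The Gaussian copula corresponds to $S_k=1$, and the $t$-copula with tail index $\nu_k$ to $\nu_k/S_k^2\sim\chi^2_{\nu_k}$. By Schoenberg (1938), every elliptical generator that is valid in all dimensions is a Gaussian scale mixture, so Assumption 1 describes the general elliptical copula for an infinite sequence. The marginal densities need not be smooth or have a common support.

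### 2.3 Conditional Marginal Densities

Let $P_k^s$ be the law of $\{G_{jk}(sZ_{jk})\}_{j\ge1}$, and $p_k^s$ the density of its first $J$ terms. This law has a Gaussian copula, and its $j$th marginal has a density $f_{jk}^s$ with CDF
$$F_{jk}^s(x)=\Phi\big[\Psi_k^{-1}\{F_{jk}(x)\}/s\big].\tag{2.2}$$
Because $G_{jk}$ is one-to-one, divergences between $p_k^s$ and $p_k^{s'}$ equal those between $N(0,s^2\Omega_{k,J})$ and $N(0,s'^2\Omega_{k,J})$. In particular,
$$\rho(f_{jk}^s,f_{jk}^{s'})=\cosh\{\log(s/s')\}^{-1/2}.\tag{2.3}$$
For $s,t>0$ and $J\le\infty$, we compare the groups through
$$b_j(s,t)=B(f_{j0}^s,f_{j1}^t),\qquad B_J(s,t)=\sum_{j\le J}b_j(s,t),\qquad \Delta_J=\sum_{j,l\le J}(\Omega_0^{jl}-\Omega_1^{jl})^2 .$$
These quantities involve only univariate integrals and pairwise correlations.

## 3. Comparison of Copulas using Three Examples

In each example both groups have $t$-copulas with identity correlation matrices and tail indices above 2. The constants $\sigma_j>0$ are square summable. The claims are proved in Section S6.

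**Example 1: a difference in the tails.** Let $\nu_0=\nu_1$, $L_j=\{2\log(j+1)\}^{1/2}$, and
$$G_{j0}(y)=\sigma_jy,\qquad G_{j1}(y)=\sigma_j\{y+\operatorname{sign}(y)(|y|-L_j)_+\}.$$
Then $\sum_jB(f_{j0},f_{j1})=\infty$, so independent scores with these marginals would be classified perfectly. Under the $t$-copula, classification is not perfect, although curves with $S_k\ge1$ can be classified without error. Thus $P_0$ and $P_1$ are neither singular nor equivalent, even though all their finite-dimensional laws are equivalent.

**Example 2: a difference in the tail index.** If $f_{j0}=f_{j1}$ for all $j$ and $\nu_0\ne\nu_1$, then $-\log\mathrm{err}_J\asymp J^{1/3}$.

**Example 3: a difference in location.** If $\nu_0=\nu_1$ and $G_{jk}(y)=\sigma_j(y+k)$, then $-\log\mathrm{err}_J\asymp\log(1+J)$. With the same marginals and independent scores, the exponent would be of order $J$.

## 4. Theoretical Asymptotic Properties

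### 4.1 The error rate for a given number of scores

We begin with an arbitrary basis and the eigenvalue bounds that Huang and Ruppert impose for their estimation theorem.

**Assumption 2.** For some $\tau\ge1$, all $J$, and $k=0,1$: (a) $\lambda_{\max}(\Omega_{k,J})\le\tau$; (b) $\lambda_{\min}(\Omega_{k,J})\ge1/\tau$.

We discretize the log scale at resolution $\delta=1/(4\sqrt J)$. For $m\in\mathbb Z$, let $s_m=e^{m\delta}$ and $w_{mk}=P(s_m\le S_k<s_{m+1})$. Define
$$\Lambda_J=\sum_{m,n\in\mathbb Z}\sqrt{w_{m0}w_{n1}}\;e^{-B_J(s_m,s_n)},\qquad \mathcal E_J=1+\Delta_J+\log_+(1/\Lambda_J).$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c$, $C$ and $J_0$, depending only on $\tau$ and $\pi_1$, such that*
$$e^{-C\mathcal E_J}\le\mathrm{err}_J\le e^{-c\mathcal E_J}\qquad\text{for all }J\ge J_0 .$$
*The upper bound does not require Assumption 2(b).*

The constants are the same for all marginals and all laws of $S_0$ and $S_1$. With Gaussian copulas, $\Lambda_J$ has a single term and $\mathcal E_J=1+\Delta_J+\sum_{j\le J}B(f_{j0},f_{j1})$. In general, errors come from pairs of scales that are both likely and produce similar conditional marginals.

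### 4.2 Perfect classification

The pairs of scales that remain similar as $J\to\infty$ form the set $\mathcal R=\{(s,t):B_\infty(s,t)<\infty\}$. Although the marginals are arbitrary, this set has a rigid form.

**Proposition 1.** *Under Assumption 1, either $\mathcal R$ is empty, or $\mathcal R=\{(at,t):t\in I\}$ for a unique $a>0$ and an interval $I$ of the form $(0,t^*)$ or $(0,t^*]$, where $0<t^*\le\infty$.*

We call $t^*$ the *critical scale*. We say that *the scales overlap* if $\mathcal R$ is nonempty and the laws of $S_0/a$ and $S_1$, restricted to $I$, are not mutually singular.

**Theorem 2.** *Under Assumptions 1 and 2, classification is perfect if and only if $\Delta_\infty=\infty$ or the scales do not overlap. Moreover, if $\mathcal R$ is nonempty, some rule based on the whole score sequence is almost surely correct on the events $\{Y=0,\ S_0/a\notin I\}$ and $\{Y=1,\ S_1\notin I\}$.*

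For the copulas used by Huang and Ruppert, the theorem reads as follows.

| Copulas of the two groups | Classification is perfect |
|---|---|
| Both Gaussian | if and only if $\Delta_\infty+\sum_jB(f_{j0},f_{j1})=\infty$ |
| Both $t$, any tail indices | if and only if $\Delta_\infty+B_\infty(s,t)=\infty$ for all $s,t>0$ |
| One Gaussian, one $t$ | always |

### 4.3 When both groups have $t$-copulas

Here the sum $\Lambda_J$ can be replaced by a minimization. Let $\ell(s)=s^{-2}+\log(1+s)$, which measures how unlikely the scale $s$ is.

**Theorem 3.** *Under Assumptions 1 and 2 with $t$-copulas in both groups, for every $J\ge1$,*
$$-\log\mathrm{err}_J\asymp\Delta_J+\inf_{s,t>0}\big\{\ell(s)+\ell(t)+B_J(s,t)\big\}.$$
*The constants depend only on $\tau$, $\pi_1$, $\nu_0$ and $\nu_1$.*

In Example 2, the order of the infimum is attained at scales near $J^{-1/6}$, where the map between the two $t$ distributions is almost linear. In Example 3, it is attained at scales near $J^{1/2}$, which hide the shift.

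### 4.4 When the scores are PC or PLS scores

Assumption 2 is hard to verify for functional data. On a pooled basis it can be replaced by conditions that bound no eigenvalues. Let $\xi_j=(X_j-EX_j)/\sqrt{\operatorname{var}X_j}$ be standardized in the pooled population, and let $E_k$ and $\operatorname{var}_k$ refer to group $k$.

**Assumption 3.** The $\xi_j$ are uncorrelated in the pooled population, and $\sup_jE\xi_j^4<\infty$.

**Assumption 4.** For $k=0,1$: (a) $\sum_j\operatorname{var}_k\{E_k(\xi_j\mid S_k)\}<\infty$; (b) there is no nonzero $v\in\ell^2$ for which $\sum_jv_jZ_{jk}$ converges to zero in mean square.

PC and PLS scores are uncorrelated by construction, and the moment bound is part of Assumption 2 of Huang and Ruppert. Every term in Assumption 4(a) is zero for a Gaussian copula with any marginals. The same is true for any elliptical copula whose marginals are symmetric about their means. Assumption 4(b) only excludes an exact linear relation.

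**Theorem 4.** *Under Assumptions 1, 3 and 4, let $N_0=\sum_{j\ne l}(\Omega_0^{jl})^2$. Classification is perfect if and only if $N_0=\infty$ or the scales do not overlap. In particular, with Gaussian copulas it is perfect if and only if*
$$\sum_jB(f_{j0},f_{j1})+N_0=\infty.\tag{4.1}$$
*Whenever classification is not perfect, Assumption 2 holds automatically.*

The correlations of group 1 do not appear in the criterion, and by symmetry either group may be used. The reason is that pooling forces the covariances of the two groups to nearly cancel, so dependence in one group is already a difference between the groups.

*Remark.* Let $\omega_{jk}$ be the eigenvalues of $\Omega_{k,J}$, and put $g_j=\{f_{j1}(X_j)/f_{j0}(X_j)\}(\omega_{j0}/\omega_{j1})^{1/2}$. Each of the four conditions in Theorem 3 of Huang and Ruppert requires that $g_j$ or $1/g_j$ tend to zero in probability along a subsequence, in at least one group. Suppose the copulas are Gaussian and our criterion fails, in the setting of either Theorem 2 or Theorem 4. Then the eigenvalues are bounded above and below, and $B(f_{j0},f_{j1})\to0$. Hence $g_j$ and $1/g_j$ are bounded in probability in both groups, and all four conditions fail. In these settings, each of their conditions therefore implies ours, even without their additional requirements on variance ratios. Their theorem is stated without Assumption 2 or the fourth-moment bound, and we need one of the two.

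## 5. Discussion

### 5.1 Remarks

On a general basis, Assumption 2(b) cannot simply be dropped from Theorem 2. Take Gaussian scores with equal marginals that form independent pairs, the $j$th pair having correlation $1-2^{-j}$ in one group and $1-2^{1-j}$ in the other. Then $\Delta_\infty<\infty$ and the scales overlap. Yet the within-pair differences of the standardized scores have variance ratio two, so classification is perfect. Theorem 4 shows that this cannot happen on a pooled basis.

### 5.2 Future Work

Like Theorem 3 of Huang and Ruppert, our results concern the population classifier. The lower bounds also apply to any rule that is trained on independent data and uses the same $J$ scores. It remains open how fast $J$ may grow with the sample size if an estimated classifier is to attain the exponent $\mathcal E_J$. We have also not determined the leading constant in Theorem 3, or whether Theorem 4 has an analogue for $t$-copulas with skewed marginals that violate Assumption 4(a).

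# Supplementary Materials

## S1. Bounds at Fixed Scales

Let $K$ denote Kullback–Leibler divergence and $W_2$ the quadratic Wasserstein distance. We use the following known facts.

**(T)** If $\Omega$ is positive definite with $\lambda_{\max}(\Omega)\le\tau$, then $W_2^2\{Q,N(0,\Omega)\}\le2\tau K\{Q\|N(0,\Omega)\}$ for every law $Q$ (Talagrand, 1996). On the line, two nondecreasing functions of one random variable form an optimal coupling for $W_2$.

**(H)** If $Z\sim N(0,\Omega)$ has unit variances and $\lambda_{\max}(\Omega)\le\tau$, then $E\prod_jh_j(Z_j)\le\prod_j\{Eh_j(Z_j)^\tau\}^{1/\tau}$ for measurable $h_j\ge0$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

**(G)** Let $(Z,Z')$ be standard bivariate normal with correlation $r$, $|r|<1$, and density $\varphi_r$. For square integrable $g$ and $h$, $|\operatorname{cov}\{g(Z),h(Z')\}|\le|r|\{\operatorname{var}g(Z)\operatorname{var}h(Z')\}^{1/2}$ (Gebelein, 1941). If $g$ and $h$ are also nondecreasing, Hoeffding's covariance formula and the identity of Plackett (1954) give
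$$\operatorname{cov}\{g(Z),h(Z')\}=\int_0^r\!\!\iint\varphi_x(u,v)\,dg(u)\,dh(v)\,dx .$$

**(V)** If $B(p,p')<\infty$ and $q^*$ is the density proportional to $\sqrt{pp'}$, then $K(q\|p)+K(q\|p')=2B(p,p')+2K(q\|q^*)$ for every density $q$. This follows by adding the log ratios.

**Lemma 1.** *Under Assumptions 1 and 2(a), $B(p_0^s,p_1^t)\ge\{B_J(s,t)+\Delta_J\}/(129\tau^2)$. If Assumption 2(b) also holds, then $B(p_0^s,p_1^t)\le C\{B_J(s,t)+\Delta_J\}$, where $C$ depends only on $\tau$.*

*Proof.* In this proof we drop $s$, $t$ and $J$ from the notation, so that $p_k$, $f_{jk}$ and $F_{jk}$ are the conditional quantities. Put $B=B(p_0,p_1)$ and $U^k=(\Phi^{-1}\{F_{jk}(X_j)\})_{j\le J}$. Under $p_k$, the vector $U^k$ is $N(0,\Omega_k)$.

*Lower bound.* Assume $B<\infty$. Let $h=\prod_j(f_{j1}/f_{j0})^{1/(2\tau)}$ and $h'=1/h$ where all these densities are positive, and let both be zero elsewhere. By Cauchy–Schwarz and (H),
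$$e^{-2B}\le\int hp_0\int h'p_1\le\exp\Big(-\frac2\tau\sum_jb_j\Big).$$
Thus $\sum_jb_j\le\tau B$.

Now draw the scores from $q^*\propto\sqrt{p_0p_1}$, and let $d_k$ be the $W_2$ distance from the law of $U^k$ to $N(0,\Omega_k)$. By (T), data processing and (V), $d_0^2+d_1^2\le4\tau B$. Let $d_{jk}$ be the distance from the law of $U_j^k$ to $N(0,1)$, so that $\sum_jd_{jk}^2\le d_k^2$.

Both $U_j^0$ and $U_j^1$ are nondecreasing in $X_j$, so they are optimally coupled and $\|U_j^0-U_j^1\|_{L^2}\le d_{j0}+d_{j1}$. Hence $\|U^0-U^1\|_{L^2}\le d_0+d_1$, and
$$W_2^2\{N(0,\Omega_0),N(0,\Omega_1)\}\le4(d_0+d_1)^2\le32\tau B.$$
For any coupling $(Z,Z')$ of these two normal laws,
$$\Omega_0-\Omega_1=E(Z-Z')Z^T+EZ'(Z-Z')^T.$$
By Bessel's inequality, each term has squared Frobenius norm at most $\tau E\|Z-Z'\|^2$. Therefore $\Delta\le128\tau^2B$, which completes the lower bound.

*Upper bound.* Assume $\sum_jb_j<\infty$. Let $q$ have the Gaussian copula with matrix $\Omega_0$ and marginals $q_j\propto\sqrt{f_{j0}f_{j1}}$. Put $\kappa_k=\sum_jK(q_j\|f_{jk})$, so that $\kappa_0+\kappa_1=2\sum_jb_j$ by (V).

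Draw the scores from $q$, and let $Z\sim N(0,\Omega_0)$ be their normal scores under $q$. Fix $k$ and put $D=U^k-Z$. Each $U_j^k$ is a nondecreasing function of $Z_j$, so (T) gives $E\|D\|^2\le2\kappa_k$. With $A=\Omega_k^{-1}-\mathbf I$, the formula for the Gaussian copula density gives
$$K(q\|p_k)=\kappa_k+K\{N(0,\Omega_0)\|N(0,\Omega_k)\}+E(D^TAZ)+\tfrac12E(D^TAD).$$

The last term is at most $(\tau-1)\kappa_k$. The second equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where $\lambda_i\ge\tau^{-2}$ are the eigenvalues of $\Omega_k^{-1/2}\Omega_0\Omega_k^{-1/2}$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, it is at most $\tau^4\Delta/2$. For the third term, $E(D_jZ_l)=\Omega_0^{jl}E(D_jZ_j)$, so
$$E(D^TAZ)=\sum_jE(D_jZ_j)\,\{\Omega_k^{-1}(\Omega_0-\Omega_k)\}_{jj}\le\tau\sqrt{2\kappa_k\Delta}.$$
By (V), $2B\le K(q\|p_0)+K(q\|p_1)\le C(\sum_jb_j+\Delta)$. ∎

## S2. Proof of Theorem 1

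The next lemma shows that a scale of one group can resemble only boundedly many grid scales of the other. This is what keeps factors of $J$ out of the bounds.

**Lemma 2.** *Let $\theta>0$ and $J\ge2/\theta$. The row and column sums of the matrix $(e^{-\theta B_J(s_m,s_n)})_{m,n}$ are at most a constant $C_\theta$ that depends only on $\theta$. Consequently, for $x_m,y_n\ge0$,*
$$\sum_{m,n}\sqrt{x_my_n}\,e^{-\theta B_J(s_m,s_n)}\le C_\theta\Big(\sum_mx_m\sum_ny_n\Big)^{1/2}.\tag{S2.1}$$

*Proof.* Split $\{1,\dots,J\}$ into $L=\lceil2/\theta\rceil$ blocks, each of size at least $J/(2L)$. Fix $m$ and a block of size $J'$. In $L^2(\mathbb R^{J'})$, consider the unit vectors
$$u=\prod_j(f_{j0}^{s_m})^{1/2},\qquad u_n=\prod_j(f_{j1}^{s_n})^{1/2},$$
with products over the block.

The product formula for $\cosh$ and Bernoulli's inequality give $\cosh(x)^{J'}\ge\cosh(\sqrt{J'}x)$. By (2.3),
$$\langle u_n,u_{n'}\rangle=\cosh\{(n-n')\delta\}^{-J'/2}\le\cosh\{(n-n')/\sqrt{32L}\}^{-1/2}.$$
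The Gram matrix of the $u_n$ thus has row sums, and hence operator norm, at most $C_\theta$. It follows that $\sum_n\langle u,u_n\rangle^2\le C_\theta$.

Because $\theta\ge2/L$, the entry $e^{-\theta B_J(s_m,s_n)}$ is at most the geometric mean of $\langle u,u_n\rangle^2$ over the $L$ blocks, and so at most their arithmetic mean. This bounds the row sums. The column sums are symmetric, and (S2.1) follows by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Define $\Lambda(\theta)$ as $\Lambda_J$ with $\theta B_J$ in place of $B_J$. For cells with $w_{mk}>0$, let $\bar p_{mk}$ be the density of the first $J$ scores in group $k$, given $s_m\le S_k<s_{m+1}$. Then $p_k=\sum_mw_{mk}\bar p_{mk}$. Put
$$\rho_{mn}=\rho(p_0^{s_m},p_1^{s_n}),\qquad\bar\rho_{mn}=\rho(\bar p_{m0},\bar p_{n1}).$$

*Step 1: replacing a cell by its endpoint.* Suppose $r=s'/s$ satisfies $|\log r|\le\delta$. Then $(r^2-1)^2\le1/(2J)$, and
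$$\int(p_k^{s'})^2/p_k^s=\{1-(r^2-1)^2\}^{-J/2}\le2 .$$
By joint convexity of $x^2/y$, the same bound holds for the pair $\bar p_{mk}$, $p_k^{s_m}$ in either order. For densities $p'\ll p$ and $q$, Hölder's inequality with exponents $4,2,4$ gives
$$\rho(p',q)=\int(p'^2/p)^{1/4}(pq)^{1/4}q^{1/4}\le\Big(\int p'^2/p\Big)^{1/4}\rho(p,q)^{1/2}.$$
Applying this once in each argument, we obtain
$$\bar\rho_{mn}\le2\rho_{mn}^{1/4},\qquad\rho_{mn}\le2\bar\rho_{mn}^{1/4}.\tag{S2.2}$$

*Step 2: upper bound.* Let $\theta=1/(516\tau^2)$. Subadditivity of the square root, (S2.2) and Lemma 1 give, for every $J$,
$$\rho(p_0,p_1)\le\sum_{m,n}\sqrt{w_{m0}w_{n1}}\,\bar\rho_{mn}\le2e^{-\theta\Delta_J}\Lambda(\theta).\tag{S2.3}$$

*Step 3: lower bound.* By Lemma 2, the matrix $M_{mn}=e^{-2B_J(s_m,s_n)}/C_2$ has row and column sums at most one. Hence
$$p_0\ge\sum_{m,n}M_{mn}w_{m0}\bar p_{m0},\qquad p_1\ge\sum_{m,n}M_{mn}w_{n1}\bar p_{n1}.$$
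Apply Cauchy–Schwarz pointwise, integrate, and use (S2.2) and Lemma 1. For some $\Theta>1$ depending only on $\tau$,
$$\rho(p_0,p_1)\ge\sum_{m,n}M_{mn}\sqrt{w_{m0}w_{n1}}\,\bar\rho_{mn}\ge c\,e^{-\Theta\Delta_J}\Lambda(\Theta).\tag{S2.4}$$
This is the only step that uses Assumption 2(b).

*Step 4: matching the exponents.* Let $J\ge J_0=4/\theta$. By (S2.1), $\Lambda(1)\le\Lambda(1/2)\le\Lambda(\theta/2)\le C$. The function $\log\Lambda$ is convex, so
$$\Lambda(\theta)\le C\Lambda(1)^{\theta/(2-\theta)},\qquad\Lambda(1)\le C\Lambda(\Theta)^{1/(2\Theta-1)}.$$
Together with (2.1), (S2.3) and (S2.4), this gives $ce^{-C\mathcal E_J}\le\mathrm{err}_J\le Ce^{-c\mathcal E_J}$. The leading factors can be absorbed into the exponents, because $\mathcal E_J\ge1$ and $\mathrm{err}_J\le1/2$. ∎

## S3. Proofs of Proposition 1 & Theorem 2

### S3.1 Shrinking both scales

**Lemma 3.** *If $0<\gamma_0\le\gamma\le1$, then $b_j(\gamma s,\gamma t)\le C\,b_j(s,t)$, where $C$ depends only on $\gamma_0$.*

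*Proof.* Write $f=f_{j0}^s$, $g=f_{j1}^t$, $b=b_j(s,t)$ and $b'=b_j(\gamma s,\gamma t)$. Assume $b<\infty$, and let $q=e^b\sqrt{fg}$. Let $U$, $V$ and $Z$ be the normal score functions of $f$, $g$ and $q$. By (V) and (T),
$$K(q\|f)+K(q\|g)=2b,\qquad E_q(U-Z)^2+E_q(V-Z)^2\le4b.$$
By (2.2), $f_{j0}^{\gamma s}=\omega(U)^2f$ and $f_{j1}^{\gamma t}=\omega(V)^2g$, where
$$\omega(u)=\gamma^{-1/2}\exp\{-(\gamma^{-2}-1)u^2/4\}.$$
Thus $e^{-b'}=e^{-b}E_q\{\omega(U)\omega(V)\}$, and Jensen's inequality gives $b'\le C(1+b)$.

The function $\omega$ is bounded and Lipschitz, uniformly in $\gamma\in[\gamma_0,1]$. Also $\|\sqrt f-\sqrt q\|_2^2\le K(q\|f)$, and likewise for $g$. Therefore
$$\begin{aligned}\{2(1-e^{-b'})\}^{1/2}&=\|\omega(U)\sqrt f-\omega(V)\sqrt g\|_2\\&\le C\big(\|\sqrt f-\sqrt q\|_2+\|\sqrt g-\sqrt q\|_2+\|U-V\|_{L^2(q)}\big)\le C\sqrt b .\end{aligned}$$
This gives $b'\le Cb$ when $b$ is below a small constant, and the first bound covers all larger $b$. ∎

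### S3.2 Proof of Proposition 1

By Lemma 3, $(s,t)\in\mathcal R$ implies $(\gamma s,\gamma t)\in\mathcal R$ for all $\gamma\in(0,1]$. Suppose that $(s',\gamma t)\in\mathcal R$ as well. Then the Hellinger distances from $f_{j1}^{\gamma t}$ to both $f_{j0}^{\gamma s}$ and $f_{j0}^{s'}$ tend to zero. By (2.3), the distance between the last two densities does not depend on $j$, so it is zero and $s'=\gamma s$. All points of $\mathcal R$ thus lie on one ray, and they form an initial segment of it. ∎

### S3.3 Proof of Theorem 2

*Necessity.* Let $a>0$, and let $\mu$ be any measure that is setwise at most the laws of both $S_0/a$ and $S_1$. Then $p_0\ge\int p_0^{au}\mu(du)$ and $p_1\ge\int p_1^u\mu(du)$. The minimum of two integrals is at least the integral of the minimum, so (2.1) and Lemma 1 give
$$\mathrm{err}_J\ge\pi_0\pi_1\int\exp[-C\{\Delta_J+B_J(au,u)\}]\,\mu(du).\tag{S3.1}$$
If the scales overlap, we can take $a$ from Proposition 1 and choose $\mu$ with $\mu(I)>0$. If also $\Delta_\infty<\infty$, the right side stays bounded away from zero.

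*Sufficiency.* If $\Delta_\infty=\infty$, Theorem 1 applies directly.

Next suppose that $\mathcal R$ is empty, and let $\mathcal K\subset(0,\infty)$ be a compact interval. The functions $e^{-B_J}$ are continuous by (2.3) and decrease to zero. By Dini's theorem, they converge uniformly on $\mathcal K^2$. Using (S2.1) with exponents $1/2$ and $1$, for $J\ge4$,
$$\Lambda_J\le C\sup_{\mathcal K^2}e^{-B_J/2}+C\sum_{k=0,1}\Big(\sum_{m:\,s_m\notin\mathcal K}w_{mk}\Big)^{1/2}.$$
The last term is small, uniformly in $J$, when $\mathcal K$ is large. Hence $\Lambda_J\to0$, and Theorem 1 applies again.

Finally, suppose that $\mathcal R$ is nonempty. We construct one statistic that recovers the scale in both groups. Let $x_j=G_{j1}(1)$ and $y_j=\Psi_0^{-1}\{F_{j0}(x_j)\}$. By (2.2),
$$F_{j1}^t(x_j)=\Phi(1/t),\qquad F_{j0}^s(x_j)=\Phi(y_j/s).$$
For $t_0\in I$ we have $b_j(at_0,t_0)\to0$, which forces $y_j\to a$.

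Let $\hat F_J$ be the fraction of indices $j\le J$ with $X_j\le x_j$. For every $t>0$, its mean tends to $\Phi(1/t)$ under both $P_0^{at}$ and $P_1^t$. By (G), its variance is at most
$$J^{-2}\sum_{j,l\le J}|\Omega_k^{jl}|\le J^{-1}(\operatorname{tr}\Omega_{k,J}^2)^{1/2}\le\sqrt{\tau/J}.$$
By the Borel–Cantelli lemma, $\hat F_J$ converges almost surely along $J=i^4$. So there is a measurable function $R$ of the scores with $R=t$ almost surely under both $P_0^{at}$ and $P_1^t$, for every $t$.

For $t\notin I$, Lemma 1 gives $P_0^{at}\perp P_1^t$. Let $A_t$ be the event that $p_1^t>p_0^{at}$ for all large $J$. By martingale convergence, $P_1^t(A_t)=1$ and $P_0^{at}(A_t)=0$. The densities are jointly measurable in the scale and the scores, so $\mathbb 1\{x\in A_{R(x)}\}$ is a measurable rule. It is almost surely correct on $\{R\notin I\}$, which proves the last assertion of the theorem.

If the scales do not overlap, the value of $R$ also identifies the group on $\{R\in I\}$. Then $P_0\perp P_1$. ∎

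## S4. Proof of Theorem 3

Let $D_J$ be the infimum in the theorem, and note that $D_J\ge2\inf\ell>0$. The density of $\log S_k$ at $\log s$ is proportional to $s^{-\nu_k}\exp\{-\nu_k/(2s^2)\}$, so it lies between $ce^{-C\ell(s)}$ and $Ce^{-c\ell(s)}$. Also, $\ell(\gamma s)\asymp\ell(s)$ for $1/2\le\gamma\le2$.

*Lower bound on the error.* Fix $s$ and $t$. In (S3.1) we may take $a=s/t$ and
$$\mu(du)=ce^{-C\{\ell(s)+\ell(t)\}}\,\mathbb 1\{t/2\le u\le t\}\,du/u .$$
On this range, $B_J(au,u)\le CB_J(s,t)$ by Lemma 3. Optimizing over $s$ and $t$ gives $\mathrm{err}_J\ge ce^{-C(\Delta_J+D_J)}$.

*Upper bound on the error.* For some $\eta>0$, we have $w_{mk}\le Ce^{-2\eta\ell(s_m)}x_m$ with $x_m=\delta e^{-\eta\ell(s_m)}$. Since $\ell(e^u)\ge|u|$, it follows that $\sum_mx_m\le C$ and $\sum_m\sqrt{x_m}\le C\delta^{-1/2}$. With $\theta$ as in (S2.3),
$$\Lambda(\theta)\le Ce^{-\min(\eta,\theta/2)D_J}\sum_{m,n}\sqrt{x_mx_n}\,e^{-\theta B_J(s_m,s_n)/2}.$$
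The double sum is bounded by (S2.1) when $J\ge4/\theta$. For smaller $J$ it is at most $C/\delta$, which is again bounded. By (2.1) and (S2.3), $\mathrm{err}_J\le Ce^{-c(\Delta_J+D_J)}$.

The leading factors are absorbed as in Theorem 1. ∎

## S5. Proof of Theorem 4

In group $k$, write $\xi_j=H_{jk}(S_kZ_{jk})$ with $H_{jk}$ increasing. The $\xi_j$ are orthonormal in the pooled population. Bessel's inequality applied to $\mathbb 1\{Y=k\}$ gives
$$\sum_j(E_k\xi_j)^2\le1/\pi_k.\tag{S5.1}$$

**Lemma 4.** *Under Assumptions 1 and 3, suppose that $\inf_{j\in\mathcal J}\operatorname{var}_k\xi_j>0$ for an index set $\mathcal J$. Then there are $L,\epsilon>0$ such that*
$$H_{jk}(L)-H_{jk}(-L)\ge\epsilon\qquad(j\in\mathcal J),\tag{S5.2}$$
*and the matrix $(\Omega_k^{jl})_{j,l\in\mathcal J}$ is bounded on $\ell^2$.*

*Proof.* Let $\xi_j'$ be an independent copy of $\xi_j$ in group $k$. Then
$$2\operatorname{var}_k\xi_j=E_k(\xi_j-\xi_j')^2\le\{H_{jk}(L)-H_{jk}(-L)\}^2+\{32\,E_k\xi_j^4\;P(|S_kZ_{1k}|>L)\}^{1/2}.$$
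The last term is uniformly small for large $L$, which gives (S5.2).

By the symmetry of $Z_{jk}$ and (S5.2), $d_j=E_k(Z_{jk}\xi_j)\ge\epsilon E\varphi(L/S_k)>0$. Moreover, $E_k(Z_{lk}\xi_j)=d_j\Omega_k^{jl}$. For $v$ finitely supported in $\mathcal J$, Cauchy–Schwarz and pooled orthonormality give
$$v^T\Omega_kv=E_k\Big(\sum_j\frac{v_j\xi_j}{d_j}\sum_lv_lZ_{lk}\Big)\le\Big(\frac1{\pi_k}\sum_j\frac{v_j^2}{d_j^2}\Big)^{1/2}(v^T\Omega_kv)^{1/2}.$$
Hence $v^T\Omega_kv\le C\|v\|^2$. ∎

*Proof of Theorem 4.* We distinguish two cases.

*Case 1: $\inf_j\operatorname{var}_k\xi_j=0$ for some $k$.* We show that classification is perfect and that $\mathcal R$ is empty, so both sides of the equivalence hold. These two claims are symmetric in the groups, so let $k=0$.

Each variance is positive. By (S5.1), there is therefore an infinite set $\mathcal J$ with $\sum_{j\in\mathcal J}E_0\xi_j^2<\infty$. Along $\mathcal J$ we have $\operatorname{var}_1\xi_j\to1/\pi_1$, so Lemma 4 applies to group 1. Let $A_j=\{|\xi_j|\ge\epsilon/2\}$ for $j\in\mathcal J$.

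Under $P_0$, almost surely only finitely many $A_j$ occur. Under $P_1^t$, (S5.2) gives $P_1^t(A_j)\ge\Phi(-L/t)$. By (H) and Lemma 4, the probability that $n$ specified events $A_j$ all fail is at most $\Phi(L/t)^{cn}$. So infinitely many occur almost surely, for every $t$, and $P_0\perp P_1$.

For every $s$, the law of $sZ_{10}$ is absolutely continuous with respect to that of $S_0Z_{10}$. Hence $P_0^s(A_j)\to0$ along $\mathcal J$, while $P_1^t(A_j)$ stays bounded away from zero. Thus $b_j(s,t)\not\to0$, and $\mathcal R$ is empty.

*Case 2: both infima are positive.* By Lemma 4, Assumption 2(a) holds, and (S5.2) holds for all $j$ and $k$. We claim that, for $j\ne l$,
$$E_k\{\operatorname{cov}_k(\xi_j,\xi_l\mid S_k)\}=\kappa_{jlk}\,\Omega_k^{jl}\qquad\text{with }c\le\kappa_{jlk}\le1/\pi_k.\tag{S5.3}$$
The upper bound follows from Gebelein's inequality and $E_k\xi_j^2\le1/\pi_k$.

For the lower bound, (G) expresses the covariance given $S_k=s$ as
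$$\int_0^{\Omega_k^{jl}}\!\!\iint\varphi_x(u/s,v/s)\,dH_{jk}(u)\,dH_{lk}(v)\,dx,$$
which has the sign of $\Omega_k^{jl}$. Choose $s_*>0$ with $P(S_k\ge s_*)\ge1/2$. The integrand is bounded below when $s\ge s_*$, $|u|,|v|\le L$ and $|x|\le1/2$. For such $s$, (S5.2) shows that the covariance has absolute value at least $c|\Omega_k^{jl}|$. This proves (S5.3).

Now let $m_{jk}=E_k(\xi_j\mid S_k)$ and $\Gamma_{jl}=\sum_k\pi_kE_k(m_{jk}m_{lk})$. The matrix $\Gamma$ is positive semidefinite, and its trace is finite by Assumption 4(a) and (S5.1). Hence $\sum_{j,l}\Gamma_{jl}^2<\infty$. For $j\ne l$, the identity $E\xi_j\xi_l=0$ reads
$$\pi_0\kappa_{jl0}\Omega_0^{jl}+\pi_1\kappa_{jl1}\Omega_1^{jl}=-\Gamma_{jl}.$$
Both coefficients are positive and bounded away from zero and infinity, so
$$|\Omega_0^{jl}|\le C\big(|\Gamma_{jl}|+|\Omega_0^{jl}-\Omega_1^{jl}|\big),\qquad|\Omega_1^{jl}|\le C\big(|\Gamma_{jl}|+|\Omega_0^{jl}|\big).$$

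If $N_0=\infty$, the first inequality gives $\Delta_\infty=\infty$. The upper bound of Theorem 1 needs only Assumption 2(a), so classification is perfect.

If $N_0<\infty$, the second inequality shows that both $\Omega_k-\mathbf I$ are Hilbert–Schmidt, and in particular $\Delta_\infty<\infty$. Each $\Omega_k$ is then a nonnegative compact perturbation of the identity, and it is injective by Assumption 4(b). By the Fredholm alternative it has a bounded inverse. Thus Assumption 2 holds, and by Theorem 2 classification is perfect exactly when the scales do not overlap. This is the only situation in which classification can be imperfect, which proves the last assertion.

For Gaussian copulas, overlap means $(1,1)\in\mathcal R$, and (4.1) follows. ∎

## S6. Details of the Examples

### S6.1 Example 1

Divide the $j$th score by $\sigma_j$, and let $Z$ be standard normal. The two conditional marginals at scale $t$ agree on $[-L_j,L_j]$, so
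$$1-e^{-b_j(t,t)}=P(t|Z|>L_j)(1-r_j).$$
Here $r_j$ is the affinity between the law of the excess $t|Z|-L_j$, given that it is positive, and the law of twice that excess. After multiplication by $L_j/t^2$, the excess converges in total variation to a standard exponential variable. Hence $r_j\to2\sqrt2/3<1$, and for fixed $t$,
$$b_j(t,t)\asymp j^{-1/t^2}\{\log(j+1)\}^{-1/2}.$$
This is summable exactly when $t<1$. Thus $a=1$ and $I=(0,1)$, and Theorem 2 gives the claims about the $t$-copula.

Unconditionally, the event $\{|X_j|>3\sigma_jL_j\}$ has probabilities asymptotic to $C(3L_j)^{-\nu_0}$ and $C(2L_j)^{-\nu_0}$ in the two groups, with the same constant. Therefore $B(f_{j0},f_{j1})\ge cL_j^{-\nu_0}$, which is not summable.

### S6.2 Example 2

Let $T=\Psi_0^{-1}\circ\Psi_1$. For every $j$, $b_j(s,t)$ equals the distance $b(s,t)$ between the laws of $sZ$ and $T(tZ)$. The map $T$ is smooth and odd, and $T(x)\sim Cx^{\nu_1/\nu_0}$ as $x\to\infty$. Both $T'$ and $1/T'$ grow at most polynomially.

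Let $c_\nu$ be the $t_\nu$ density at zero. Expanding $\Psi_0\circ T=\Psi_1$ gives $T(x)=\alpha x+\beta x^3+O(x^5)$, with
$$\alpha=\frac{c_{\nu_1}}{c_{\nu_0}},\qquad\frac\beta\alpha=\frac{c_{\nu_1}^2}6\Big(\frac{1+1/\nu_0}{c_{\nu_0}^2}-\frac{1+1/\nu_1}{c_{\nu_1}^2}\Big).$$
The digamma function $\psi$ is strictly concave and satisfies $\psi(x+1)-\psi(x)=1/x$. Hence
$$2\,\frac{d\log c_\nu}{d\nu}=\psi\Big(\frac{\nu+1}2\Big)-\psi\Big(\frac\nu2\Big)-\frac1\nu>0.$$
So $(1+1/\nu)/c_\nu^2$ is strictly decreasing in $\nu$, and $\beta\ne0$.

*Upper bound on $b$.* Let $t\le1$ and $r(z)=T(tz)/(\alpha t)$. For some power $p$, we have $|r'(z)-1|\le Ct^2(1+|z|)^p$ and $1/r'(z)\le C(1+|z|)^p$. By (V), $2b(\alpha t,t)$ is at most the divergence of the law of $r(Z)$ from $N(0,1)$. Gaussian integration by parts then gives
$$2b(\alpha t,t)\le E\big[\tfrac12\{r(Z)-Z\}^2+r'(Z)-1-\log r'(Z)\big]\le Ct^4 .$$

*Lower bound on $b$.* The total variation distance is at most $\sqrt{2b}$, so $|\Phi\{T(tx)/s\}-\Phi(x)|\le\sqrt{2b(s,t)}$ for all $x$. For small $b$, this gives $T(tx)/s=x+O(\sqrt b)$ uniformly on $[0,2]$. Dividing by the case $x=1$, we obtain
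$$b(s,t)\ge c\min\{1,d(t)^2\},\qquad d(t)=\sup_{0\le x\le2}\Big|\frac{T(tx)}{T(t)}-x\Big|.$$
The function $d$ is continuous. Since $\beta\ne0$, it is positive everywhere and at least $ct^2$ near zero. Its lower limit at infinity is at least $|2^{\nu_1/\nu_0}-2|>0$. Hence $b(s,t)\ge c\min(1,t^4)$.

The infimum in Theorem 3 is therefore at least $\inf_t\{t^{-2}+cJ\min(1,t^4)\}\ge cJ^{1/3}$. The choice $t=J^{-1/6}$, $s=\alpha t$ attains this order.

### S6.3 Example 3

The conditional marginals are normal, and
$$b_j(s,t)=\tfrac12\log\cosh\{\log(s/t)\}+\frac1{4(s^2+t^2)}.$$
The choice $s=t=\sqrt J$ bounds the infimum in Theorem 3 by $C\log(1+J)$. Conversely, if $\max(s,t)\ge J^{1/4}$, then $\ell(s)+\ell(t)\ge c\log(1+J)$, and otherwise $B_J(s,t)\ge\sqrt J/8$. This gives the stated order.

For independent scores, $B(f_{j0},f_{j1})$ is a finite positive number that does not depend on $j$, so (2.1) gives an exponent of order $J$.
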